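# A Square-Root Law for Gradient-based Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In gradient-based Clustered Federated Learning (CFL), a server sends models to clients and groups the clients by the gradients they return. Existing guarantees typically assume that the clusters have separated gradients at the models that are sent. We remove this assumption and determine what unknown clusters cost.

Suppose that $C$ clients share $K$ unknown smooth, possibly non-convex losses, and that each transmitted model is answered by one minibatch gradient, computed from fresh samples of bounded variance. Let $T$ be the worst-case number of gradient steps needed to reach an $\epsilon$-stationary point of one loss. For unconstrained problems in high dimension, we prove that giving every client an $\epsilon$-stationary model takes
$$\tilde\Theta\big(KT+C\min\{K,\sqrt T\}\big)$$
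model transmissions. One polynomial-time algorithm attains both this bound and the optimal number of samples, up to logarithmic factors. It outputs at most $K$ models and needs no separation, no warm start and no knowledge of $K$.

The per-client term falls to $O(\log K)$ if clients also report sufficiently accurate loss values, or if the losses are convex and the domain is bounded. For non-convex losses on a bounded domain, a fixed-point argument also gives $O(\log K)$, at an additive cost exponential in the dimension.

## 1. Introduction

Clustered Federated Learning serves a heterogeneous population with a few shared models (Sattler et al., 2020; Ghosh et al., 2020; Mansour et al., 2020). The server cannot see the data, so it must discover who should share a model by sending models and examining the replies. IFCA (Ghosh et al., 2020) sends all $K$ models to each participating client. CFL-GP (Kim et al., 2024) broadcasts them one at a time and clusters the accumulated gradients.

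The analysis of CFL-GP needs no good initialization. It assumes instead that the average gradients of different clusters stay separated along the algorithm's own trajectory. This can fail even for strongly convex losses, which may coincide outside a neighborhood of their minimizers. Both methods also show every client at least $K$ models. We ask:

*If the server may choose where gradients are evaluated, can it always find a useful gradient gap, and how many models must it send to do so?*

We count model transmissions, as Kim et al. (2024, Section 5.2) do. Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial suboptimality. With known clusters, the cost is $KT+C$ up to logarithms. With unknown clusters, one can train a model for one client, try it on everyone, and repeat, at cost $KT+CK$. We locate the optimum between these bounds.

**Algorithm design:** Our algorithm, CFL via Consensus Descent (CFL-CD), follows the gradient on which most clients of a group agree. It ignores small minorities, because separating one requires contacting the whole group. The resulting path need not decrease anyone's loss. We show that if it fails to reach a stationary point, then a sufficiently large disagreement occurs on the path or on one of its dyadic chords. The group is split there.

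**Theoretical analysis:** For smooth losses on $\mathbb R^d$, CFL-CD uses $\tilde O(KT+C\min\{K,\sqrt T\})$ transmissions. Beyond the cost of training $K$ models, it uses $\tilde O(v^2/\epsilon^2+\min\{K,\sqrt T\})$ samples per client on average, where $v^2$ bounds the gradient variance. Trying every model separately uses about $Kv^2/\epsilon^2$. Accurate loss reports, or convexity on a bounded domain, reduce the per-client term in the communication cost to $O(\log K)$.

**Optimality:** In high dimension, both bounds for $\mathbb R^d$ are tight up to logarithms. So with gradients alone, about $K$ transmissions per client are necessary when $K\le\sqrt T$, and the per-client term stops growing beyond that point. On a bounded domain, Brouwer's theorem breaks this barrier at a cost exponential in $d$. We prove a corresponding exponential lower bound on the cube, for algorithms with a limited sample budget.

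Appendix A discusses earlier work and the ideas we borrow.

## 2. System Model

A central unit (CU) communicates with $C$ clients. Models lie in a closed convex set $\Theta\subseteq\mathbb R^d$ of diameter $R\le\infty$, and $\theta^{(0)}\in\Theta$ is an arbitrary initial model. Client $c$ has a differentiable population loss $F_c:\mathbb R^d\to\mathbb R$. A model $\theta\in\Theta$ is *$\epsilon$-stationary for $c$* if
$$\min_{u\in N_\Theta(\theta)}\|\nabla F_c(\theta)+u\|\le\epsilon,$$
where $N_\Theta$ is the normal cone. For $\Theta=\mathbb R^d$, this means $\|\nabla F_c(\theta)\|\le\epsilon$.

In a *probe*, the CU sends one client a model $\theta\in\Theta$ and a batch size $b\ge1$. The client draws $b$ fresh independent stochastic gradients at $\theta$, each with mean $\nabla F_c(\theta)$ and mean squared error at most $v^2$. It returns a function of them.

To compare gradient and loss features, we also allow the reply to contain a number within $\nu\in(0,\infty]$ of $F_c(\theta)$. The gradient-only protocol is the case $\nu=\infty$.

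**Problem 1** (Stationary CFL)**.** *The clients form at most $K$ unknown clusters, where $2\le K\le C$. Output at most $K$ models and assign to every client one that is $\epsilon$-stationary for it.*

The *communication cost* is the number of probes plus the $C$ final model deliveries. The *sample cost* is the number of stochastic gradients drawn.

**Notation:** $\Pi$ is the Euclidean projection onto $\Theta$, and $[n]=\{1,\dots,n\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(CT/\delta)$, where $\delta\in(0,1/2)$ is the failure probability.

## 3. Algorithm

With $L$ and $\Delta$ as in Assumption 1 below, let $T=L\Delta/\epsilon^2\ge1$. Let $J$ be the least integer with $2^J>64T$, so that $J\ge7$. Set
$$h=\frac{\epsilon}{4L},\qquad r=\frac{\epsilon}{2^{12}J^2},\qquad \rho=\frac{r}{384\Lambda\kappa^2},\qquad \lambda=\frac{2\nu}{\rho},\tag{1}$$
where $\kappa=\lceil\log_2C\rceil$ and $\Lambda=\sqrt{2\ln(10C^2)}$. Write $r_i=2^ir$ and $\rho_i=2^i\rho$. Let the integer $m$ be a sufficiently large constant multiple of $\log(CT/\delta)$.

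The *feature* of client $c$ at $\theta$ is $\Phi_c(\theta)=(\nabla F_c(\theta),F_c(\theta)/\lambda)$, whose last coordinate is zero when $\nu=\infty$. A *level-$i$ probe* estimates the feature to accuracy $\rho_i$, using a median of means of $O(m(1+v^2/\rho_i^2))$ stochastic gradients.

Clients are kept in groups. Only the *active* members of a group influence its search, but all members are routed with it.

**Algorithm 1** CFL-CD

1. While some clients have no model, start a *phase*: put these clients in one group and mark them all active.
2. While the phase has a group $G$, run SEARCH on its active set $S$.
   - If it returns $\mathsf{split}(\theta,i)$, probe all of $G$ at $\theta$ at level $i$. Replace $G$ by the two groups that SPLIT produces.
   - If it returns $\mathsf{stop}(\theta,g)$, probe all of $G$ at $\theta$ at level 0. Give the model $\Pi(\theta-g/L)$ to every client whose reported gradient is within $5r$ of $g$. Remove $G$.

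**Sampling.** SEARCH uses two subroutines, either of which can end it. Both draw clients from $S$ uniformly with replacement.

- POLL$(\theta)$ probes $m$ clients at level 0. If no report is within $2r$ of at least $9/10$ of the reports, SEARCH returns $\mathsf{split}(\theta,0)$. Otherwise, let $g$ be the gradient part of such a report, and let $\theta^+=\Pi(\theta-g/L)$. If $\|\theta^+-\theta\|\le h$, SEARCH returns $\mathsf{stop}(\theta,g)$. If not, POLL outputs $\theta^+$.
- TEST$(\theta,i)$ probes $2^im$ pairs of clients at level $i$. If at least $m/20$ pairs have reports more than $2r_i$ apart, SEARCH returns $\mathsf{split}(\theta,i)$.

Higher levels detect disagreements that are rarer but larger, and so need smaller minibatches.

**Algorithm 2** SEARCH

1. *Descent.* Set $x_0=\theta^{(0)}$. For $t=0,\dots,2^J$, compute $x_t^+=\text{POLL}(x_t)$ and set $x_{t+1}=x_t+h(x_t^+-x_t)/\|x_t^+-x_t\|$.
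2. *Chords.* For each $j\in[J]$ with $2^jh<\lambda$, and each multiple $t$ of $2^j$ with $0\le t<2^J$:
   - Let $\ell$ be the length of the chord $[x_t,x_{t+2^j}]$. Let $I$ be the least nonnegative integer with $4^I\ge L\ell/r$.
   - For $i=0,\dots,I$, run TEST$(\cdot,i)$ at $\lceil L\ell/r_i\rceil+1$ equally spaced points of the chord, including its endpoints.

**Cluster update (SPLIT).** Let $z_c$, $c\in G$, be the level-$i$ reports. Draw a standard Gaussian vector $\xi$, put $y_c=\langle\xi,z_c\rangle$, and let $\bar y$ be a median of $(y_c)_{c\in S}$. Redraw until, for $\xi$ or $-\xi$,
$$|y_c-y_{c'}|\le\Lambda\|z_c-z_{c'}\|\quad\forall c,c'\in G,\qquad \Big|\Big\{c\in S:y_c>\bar y+\frac{r_i}{16}\Big\}\Big|\ge\frac{2^{-i}|S|}{320}.\tag{2}$$
Let $w=3\Lambda\rho_i$ and $n_t=|\{c\in S:y_c>\bar y+2tw\}|$. Choose an integer $0\le t<4\kappa^2$ with
$$n_t\le\Big(1+\frac1{4\kappa}\Big)n_{t+1}.\tag{3}$$
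Divide $G$ according to whether $y_c>\bar y+(2t+1)w$. Clients with $\bar y+2tw<y_c\le\bar y+(2t+2)w$ become inactive for the rest of the phase.

## 4. Theoretical Analysis

**Assumption 1** (Smoothness)**.** Each $\nabla F_c$ is $L$-Lipschitz, and $F_c(\theta^{(0)})-\inf_\Theta F_c\le\Delta$.

**Assumption 2** (Clusters)**.** The clients can be partitioned into at most $K$ clusters such that, for $c,c'$ in the same cluster and all $\theta\in\Theta$,
$$\|\nabla F_c(\theta)-\nabla F_{c'}(\theta)\|\le\rho/2,\qquad |F_c(\theta)-F_{c'}(\theta)|\le\nu.$$

Assumption 2 holds when there are at most $K$ data distributions. It places no condition on different clusters or on cluster sizes.

**Definition 1.** Let $p_S(\theta,s)$ be the fraction of pairs $(c,c')\in S^2$ with $\|\Phi_c(\theta)-\Phi_{c'}(\theta)\|>s$. A vector $z$ is a *consensus* at $\theta$ if at least $7/8$ of the clients in $S$ satisfy $\|\Phi_c(\theta)-z\|\le4r$. We say that these clients *agree* with $z$.

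The output $\mathsf{split}(\theta,i)$ is *valid* if $p_S(\theta,r_i)\ge2^{-i}/40$. The output $\mathsf{stop}(\theta,g)$ is *valid* if $g$ is the gradient part of a consensus at $\theta$ and $\|\Pi(\theta-g/L)-\theta\|\le h$.

The per-client cost is governed by
$$Q=1+\frac{\sqrt{L\min\{\Delta,\ \epsilon R,\ \nu\}}}{\epsilon}.\tag{4}$$
For gradient-only probes on $\mathbb R^d$, we have $Q=1+\sqrt T$.

### (1) Clustering and convergence

The following lemma takes the place of a gradient-gap assumption. It is proved in Appendix B.2.

**Lemma 1.** *Suppose that Assumption 1 holds and that no sampling step fails, in the sense of Appendix B.1. For every nonempty $S$, SEARCH returns a valid output after $\tilde O(T)$ probes. A returned level $i$ satisfies $2^i=\tilde O(Q)$, and $i=0$ if $\nu\le\rho h$.*

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, CFL-CD solves Problem 1 in polynomial time with communication cost*
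$$\tilde O\big(KT+C\min\{K,Q\}\big)\tag{5}$$
*and sample cost*
$$\tilde O\Big(KT\Big(1+\frac{v^2}{\epsilon^2}\Big)+C\Big(\frac{v^2}{\epsilon^2}+\min\{K,Q\}\Big)\Big).\tag{6}$$
*If $\nu\le\rho h=\tilde\Theta(\epsilon^2/L)$, the communication cost is $\tilde O(KT)+O(C\log K)$. The algorithm does not use $K$.*

**Corollary 1** (Exact recovery)**.** *Suppose also that no model is $\epsilon$-stationary for two clients in different clusters. Then, on the same event, two clients receive the same model if and only if they are in the same cluster.*

Both statements are proved in Appendix B.3.

**Remark 1.** For $\mu$-strongly convex losses, an $\epsilon$-stationary model is within $\epsilon/\mu$ of the minimizer. Corollary 1 therefore applies whenever minimizers in different clusters are more than $2\epsilon/\mu$ apart.

### (2) Optimality

Call an algorithm *correct* if, on every instance under consideration, it gives all clients $\epsilon$-stationary models with probability at least $9/10$. The lower bounds allow any number of output models and unlimited computation.

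**Theorem 2.** *Let $\Theta=\mathbb R^d$, let $T$ exceed a universal constant, and let $d$ exceed a fixed polynomial in $T$ and $v/\epsilon$. Every algorithm that is correct under Assumptions 1 and 2 has worst-case expected communication cost*
$$\Omega\big(KT+C\min\{K,Q\}\big),$$
*even with exact gradients. If $\nu=\infty$, its worst-case expected sample cost is*
$$\Omega\Big(KT\Big(1+\frac{v^2}{\epsilon^2}\Big)+C\Big(\frac{v^2}{\epsilon^2}+\min\{K,Q\}\Big)\Big).$$

The proof is in Appendix B.4.

**Remark 2.** In one dimension, a randomized method needs $\Theta(\sqrt T)$ exact gradients to find a stationary point (Chewi et al., 2023). In high dimension it needs $\Theta(T)$. Theorem 1 says that once $K$ models have been paid for, an additional client costs on average no more than a one-dimensional problem, up to logarithms.

### (3) Bounded parameter spaces

Kim et al. (2024) assume bounded models. In that setting, other searches can replace Algorithm 2.

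**Theorem 3.** *Let $R<\infty$ and $\nu=\infty$, and use $T'=\max\{1,LR/\epsilon\}$ in place of $T$ in the parameters. Suppose that the gradients are $L$-Lipschitz and that Assumption 2 holds. With probability at least $1-\delta$, Problem 1 can be solved with the following communication costs.*

*(a) If the losses are convex: $O(C\log K)+\tilde O(KT')$, in polynomial time.*

*(b) For arbitrary losses: $O(C\log K)+K(2T')^{O(d)}\log(C/\delta)$.*

*Corollary 1 holds in both cases. Conversely, if $\Theta=[0,R]$ and $LR\ge4K\epsilon$, every correct algorithm has worst-case expected communication cost $\Omega(C\log K)$, even for convex losses with exact gradients.*

Part (b) shows that, on a bounded domain, some model always either divides a group in a balanced way or serves most of it. The next theorem shows that the resulting saving can be exponentially expensive to obtain.

**Theorem 4.** *Let $\Theta=[0,1]^d$ with $d$ above a universal constant. Let $\nu=\infty$, $\Delta\ge\epsilon$, $v>0$ and $B\ge1$. Consider an algorithm that is correct under Assumptions 1 and 2 and whose expected sample cost is always at most $BCv^2/\epsilon^2$. Even with Gaussian gradient noise, its worst-case expected communication cost is*
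$$\Omega\Big(\min\Big\{2^{\Omega(d)},\ \frac{C}{d^{5/2}}\min\big\{K,\ B^{-1/4}\sqrt{L/\epsilon}\big\}\Big\}\Big).$$

Theorems 3 and 4 are proved in Appendices B.5 and B.6.

**Remark 3.** If $C\ge KT$ and $v^2\ge\epsilon^2Q$, the bound (6) corresponds to a polylogarithmic $B$. For such $B$, and $d$ a large constant multiple of $\log C$, Theorem 4 matches the per-client term of (5) up to logarithms.

## 5. Conclusion and Discussion

Gradient-based clustering does not need an assumed gradient gap, since the server can either find one or finish training without it. For smooth unconstrained losses, the optimal per-client cost is $\min\{K,\sqrt T\}$ transmissions, up to logarithms. Adding one accurate scalar, the loss value, to each reply lowers this to $O(\log K)$.

The results concern total transmissions in the probe protocol, with fresh samples and adjustable batch sizes. We do not optimize the number of parallel rounds or the largest load on a single client, and we do not count the samples needed to compute loss reports. If clients take local steps, our communication lower bounds apply to the number of models at which they evaluate gradients, rather than to messages. We do not claim that the term $KT'$ in Theorem 3(a) is optimal.

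## A. Related Work

**Clustered Federated Learning.** Recursive splitting by gradients is due to Sattler et al. (2020), who split at stationary points of the average loss. Such a split may remove a single cluster, so it does not bound the depth of the recursion below $K-1$.

Among later guarantees, Ghosh et al. (2020) require a warm start and separated minimizers. Vardhan et al. (2024) and Armacki et al. (2022) cluster locally trained models under convexity and separation conditions. Kim et al. (2024) assume gradient separation, as do Werner et al. (2023), who treat non-convex losses. Jain et al. (2023) avoid separation for linear regression. We know of no earlier matching bounds on the total communication of CFL with general smooth losses.

**Oracle complexity.** The training terms of Theorem 2 follow from Carmon et al. (2020) and Arjevani et al. (2023). Its per-client communication term adapts the periodic construction of Chewi et al. (2023), who also showed that function values help exponentially in one dimension. Our main contribution is the upper bound, which shows that these obstacles are the only ones, in any dimension. Theorem 4 reduces from the fixed-point lower bound of Hirsch et al. (1989), in the randomized form of Babichenko (2016).

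**Techniques.** Following a majority is the idea of the halving algorithm (Littlestone, 1988). Rule (3) is a form of region growing (Awerbuch, 1985). The convex search adapts recursive regularization (Allen-Zhu, 2018). Chen et al. (2024) used Brouwer's theorem to obtain balanced queries for contraction maps.

## B. Technical Results

### B.1. Sampling guarantees

A *sampling step* is a probe, a POLL or a TEST. It *fails* if it violates the corresponding statement below.

**Lemma 2.** *Conditionally on the past, statement (i) fails with probability $e^{-\Omega(m)}$. For each of (ii) and (iii), the probability that it fails while its probes satisfy (i) is at most $O(C)e^{-\Omega(m)}$.*

*(i) A level-$i$ report is within $\rho_i$ of $\Phi_c(\theta)$.*

*(ii) POLL either selects a consensus or returns a valid split.*

*(iii) TEST$(\theta,i)$ either returns a valid split, or returns nothing and $p_S(\theta,3r_i)\le2^{-i}/10$.*

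*Proof.* (i) Form $m$ independent block means. With blocks of size $O(1+v^2/\rho_i^2)$, Chebyshev's inequality puts each within $\rho_i/6$ of the gradient with probability at least $3/4$. More than half of them are this close, except with probability $e^{-m/8}$. In that case, the block mean that centers the smallest ball containing more than half of the block means is within $\rho_i/2$ of the gradient (see Hsu and Sabato, 2016). The loss coordinate adds an error of at most $\rho/2$.

(ii) Let $U(c,s)=\{c'\in S:\|\Phi_c(\theta)-\Phi_{c'}(\theta)\|\le s\}$ and $U_0=\{c\in S:|U(c,r)|\ge0.95|S|\}$. By Hoeffding's inequality, we may assume that the sampled frequencies of $U_0$ and of all the sets $U(c,r)$ and $U(c,3r)$ are accurate to within $0.02$.

Suppose that the report of $c$ is selected. Since $2\rho\le r$, the set $U(c,3r)$ has sampled frequency at least $0.9$, and hence true frequency at least $0.88>7/8$. Its members have features within $4r$ of the report, which is therefore a consensus.

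Suppose that $p_S(\theta,r)<1/40$. Markov's inequality gives $|U_0|\ge|S|/2$, so some $c\in U_0$ is sampled. At least a $0.93$ fraction of the reports are within $2r$ of its report, and no split is returned.

(iii) Reports more than $2r_i$ apart come from features more than $r_i$ apart. Features more than $3r_i$ apart give reports more than $2r_i$ apart. If $p_S(\theta,r_i)<2^{-i}/40$, the count in TEST is thus at most a binomial variable with mean below $m/40$. If $p_S(\theta,3r_i)>2^{-i}/10$, it is at least a binomial variable with mean above $m/10$. Apply Chernoff's bounds at the threshold $m/20$. ∎

The arguments below bound the number of sampling steps up to the first failure by $m\cdot\mathrm{poly}(C,T)$. By our choice of $m$ and a union bound, no step fails with probability at least $1-\delta/2$. We work on this event.

### B.2. Proof of Lemma 1

**Proof Sketch.** Each descent step helps most clients, but the exceptions may change from step to step. The chord tests show that most clients experience nearly the same change of loss over each dyadic interval. This lets us combine two intervals without accumulating their exceptions.

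#### B.2.1. Agreement along a chord

**Lemma 3.** *Suppose that all tests on a chord $[x,x']$ of length $\ell$ return nothing. Then the numbers $F_c(x')-F_c(x)$, for at least $3/4$ of the clients $c\in S$, lie in one interval of length $68(I+1)r\ell$.*

*Proof.* We may assume that $\ell>0$. Draw $(c,c')$ uniformly from $S^2$. Let $\varphi(s)$ be the value of $\|\nabla F_c-\nabla F_{c'}\|$ at arc length $s$ on the chord. This function is $2L$-Lipschitz.

Every point of the chord is within $r_i/(2L)$ of a level-$i$ test point. Lemma 2(iii) therefore gives
$$\Pr[\varphi(s)>4r_i]\le2^{-i}/10\qquad(0\le s\le\ell,\ 0\le i\le I).$$
Hence the measure $b_i$ of $\{s:\varphi(s)>4r_i\}$ satisfies $\mathbb E b_i\le2^{-i}\ell/10$.

Since $\min\{\varphi,4r_I\}\le4r+\sum_{i<I}4r_i\mathbf 1\{\varphi>4r_i\}$, we have
$$\mathbb E\int_0^\ell\min\{\varphi,4r_I\}\le4(I+1)r\ell.$$
Two applications of Markov's inequality show that, with probability at least $3/4$,
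$$\int_0^\ell\min\{\varphi,4r_I\}\le32(I+1)r\ell\qquad\text{and}\qquad b_I<2^{-I}\ell.$$
On this event $b_I<\ell$, so every point is within $b_I$ of a point where $\varphi\le4r_I$. The function $(\varphi-4r_I)_+$ is then at most $2Lb_I$, and it vanishes outside a set of measure $b_I$. Consequently,
$$\int_0^\ell(\varphi-4r_I)_+\le2Lb_I^2\le2L\ell^24^{-I}\le2r\ell.\tag{7}$$

So for at least $3/4$ of the pairs, the two loss increments differ by at most $\int_0^\ell\varphi\le34(I+1)r\ell$. Some fixed $c'$ has this property with at least $3/4$ of the clients $c$. ∎

The square in (7) is the source of the square-root law.

#### B.2.2. Combining dyadic intervals

A chord at scale $j$ has $\ell\le2^jh$, so
$$4^I\le2^j\epsilon/r=2^{j+12}J^2.\tag{8}$$
Since $J\ge7$, this gives $I+1\le J/2+7+\log_2J\le2J$.

Suppose that SEARCH reaches its end without returning. Consider any dyadic interval $[t,t+2^j]$ with $j\in[J]$. We claim that

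$(\ast)$ the increments $F_c(x_{t+2^j})-F_c(x_t)$ of at least $3/4$ of the clients lie in one interval of length $136Jr\,2^jh$.

If $2^jh<\lambda$, this follows from Lemma 3. Otherwise, at least $3/4$ of the clients agree with the consensus at both endpoints. Their increments lie in an interval of length $16r\lambda\le16r\,2^jh$, which proves $(\ast)$.

We now show by induction on $j$ that, on every dyadic interval of length $2^j$, at least $3/4$ of the clients satisfy
$$F_c(x_{t+2^j})-F_c(x_t)\le-2^jh\Big(\frac\epsilon8-4r-136jJr\Big).\tag{9}$$

For $j=0$, let $g$ be the consensus gradient at $x_t$. The projection inequality gives $\langle g,x_t^+-x_t\rangle\le-L\|x_t^+-x_t\|^2$. Since $\|x_t^+-x_t\|>h$, we have $x_{t+1}\in\Theta$ and $\langle g,x_{t+1}-x_t\rangle\le-Lh^2$. For every agreeing client, smoothness gives
$$F_c(x_{t+1})-F_c(x_t)\le-Lh^2+4rh+Lh^2/2=-h(\epsilon/8-4r).$$

For $j\ge1$, at least half of the clients satisfy the induction hypothesis on both halves of the interval. One of them belongs to the set in $(\ast)$. Add its two inequalities. The increment of any other member of that set is larger by at most $136Jr\,2^jh$, which gives (9).

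Finally, $4r+136J^2r\le137\epsilon/2^{12}\le\epsilon/16$. Taking $j=J$, some client's loss decreases from $\theta^{(0)}$ by at least
$$2^Jh\epsilon/16=2^J\epsilon^2/(64L)>\Delta.$$
This contradicts Assumption 1. So SEARCH returns, and its output is valid by Lemma 2.

#### B.2.3. Cost of a search

The polls use $O(2^Jm)$ probes. On one chord, each level uses $O(4^Im)$ probes, and there are at most $2J$ levels. There are $2^{J-j}$ chords at scale $j$. By (8), the total is $O(2^JJ^4m)=\tilde O(T)$.

A tested chord has $\ell\le\min\{R,2^Jh,\lambda\}$, and $2^Jh\le32\Delta/\epsilon$. Thus $2^I\le\max\{1,2\sqrt{L\ell/r}\}=\tilde O(Q)$. If $\nu\le\rho h$, then $\lambda\le2h$, so no chord is tested and only level 0 occurs. ∎

### B.3. Proofs of Theorem 1 and Corollary 1

#### B.3.1. Splitting a group

**Lemma 4.** *After a valid split at level $i$, each draw of $\xi$ succeeds with probability at least $1/2$, and an index satisfying (3) exists. Let $S_+$ and $S_-$ be the active sets of the upper and lower groups. Then*
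$$\frac{2^{-i}|S|}{320}\le|S_+|\le\frac{|S|}2\le|S_-|,\qquad |S\setminus(S_+\cup S_-)|\le\frac{|S_+|}{4\kappa}.\tag{10}$$
*If a client remains active, all members of its cluster that lie in $G$ enter its new group.*

*Proof.* By the Gaussian tail bound, the first condition in (2) fails with probability at most $C^2e^{-\Lambda^2/2}=1/10$.

Put $q=2^{-i}/40$. At least a $q$ fraction of the pairs in $S^2$ have reports more than $r_i-2\rho_i\ge r_i/2$ apart. Each such pair has $|y_c-y_{c'}|\le r_i/8$ with probability at most $1/5$. With probability at least $3/5$, at least half of these pairs therefore have projections more than $r_i/8$ apart.

Each of the latter pairs contains a client more than $r_i/16$ from $\bar y$. Such clients form at least a $q/4$ fraction of $S$, and those on one of the two sides form at least a $q/8$ fraction. So (2) holds for $\xi$ or $-\xi$ with probability at least $1/2$.

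By (1), $8\kappa^2w=r_i/16$. Hence $n_{4\kappa^2}\ge q|S|/8>0$, while $n_0\le|S|/2$. If (3) failed for every $t$, we would have $n_0>(1+1/(4\kappa))^{4\kappa^2}\ge2^\kappa\ge C$, which is impossible. Since $|S_+|=n_{t+1}$ and $|S_-|=|S|-n_t$, we obtain (10).

Clients in one cluster have features within $\rho$, reports within $3\rho_i$, and projections within $w$ of each other. The inactive strip extends a distance $w$ on each side of the dividing threshold. This proves the last statement. ∎

#### B.3.2. Correctness

Lemma 4 preserves the following invariant: *if a cluster has an active member in a group, then all its members that were unserved at the start of the phase lie in that group.* Groups are disjoint and have nonempty active sets. Each phase is therefore a binary tree with at most $K$ leaves.

Consider a leaf, with output $\mathsf{stop}(\theta,g)$ and model $\theta^+=\Pi(\theta-g/L)$. A served client has $\|\nabla F_c(\theta)-g\|\le6r$. The vector $u=L(\theta-\theta^+)-g$ lies in $N_\Theta(\theta^+)$, and
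$$\|\nabla F_c(\theta^+)+u\|\le2Lh+6r\le\epsilon.$$
So the model is $\epsilon$-stationary for every client that receives it.

An agreeing active client is served. So is every remaining member of its cluster, because these clients lie in the group and report gradients within $4r+2\rho\le5r$ of $g$. Each leaf thus exhausts a cluster. Over all phases, there are at most $K$ leaves, at most $K$ models and at most $2K$ searches.

Under the hypothesis of Corollary 1, each model serves only one cluster, and it exhausts that cluster. This proves the corollary.

#### B.3.3. Total cost

Consider a phase that starts with $C'$ clients. At each split, $|S_+|$ is at most the number of active clients in either child, and in particular in a child with at most half of the leaves below the split. A client enters such a child at most $\log_2K$ times. Hence
$$\sum_{\text{splits}}|S_+|\le C'\log_2K.\tag{11}$$
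By (10), at most $C'\log_2K/(4\kappa)\le C'/4$ clients become inactive. At least $7/8$ of the others are served. The number of unserved clients therefore at least halves in each phase, and the values $C'$ sum to at most $2C$.

Next we bound $W=\sum2^{-i}|G|$, where the sum is over all splits in all phases.

- By (10) and (11), active clients contribute at most $320C'\log_2K$ in a phase.
- A level-$i$ split multiplies the active count, in either child, by at most $1-2^{-i}/320$. So $\sum2^{-i}\le320\ln C$ along any path of the tree. Inactive clients thus contribute at most $80C'\log_2K$ in a phase.

It follows that $W\le800C\log_2K$.

Let $i_{\max}$ be the highest level used. Each tree has depth less than $K$, so the number of probes at splits is at most
$$\min\{2CK,\ 800\cdot2^{i_{\max}}C\log_2K\}.\tag{12}$$
The leaves add at most $2C$ probes. Combining this with Lemma 1 and the bound of $2K$ searches gives both communication bounds.

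A level-$i$ probe uses $O(m(1+4^{-i}v^2/\rho^2))$ samples. The splits therefore use $O(m)$ times the quantity (12), plus $O(mWv^2/\rho^2)$, samples. Every other probe uses $\tilde O(1+v^2/\epsilon^2)$. This gives (6).

All $K$ splits succeed within $O(\log(C/\delta))$ draws each, except with probability $\delta/2$. The running time is then polynomial, counting each projection onto $\Theta$ as one operation. ∎

Lemma 1 entered this argument only through validity of the outputs, the search cost and $i_{\max}$. The same argument applies to any other search with valid outputs.

### B.4. Proof of Theorem 2

It suffices to prove each term on its own family of instances. In all of them, clients in the same cluster have the same loss.

**Training terms.** We use the following distributional bound. It is established in the proofs of Carmon et al. (2020, Theorem 2) for exact gradients and Arjevani et al. (2023, Theorem 3) for noisy gradients.

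> For $T$ and $d$ as in Theorem 2, there is a distribution over losses satisfying Assumption 1, with unbiased gradient oracles of variance at most $v^2$, such that the following holds. Any randomized algorithm, with probability at least $1/2$, queries no $\epsilon$-stationary point among its first $\Omega(T(1+v^2/\epsilon^2))$ single-sample queries. This remains true if exact loss values are supplied.

Give $K$ fixed nonempty clusters independent losses from this distribution. If the expected sample cost is $n$, some cluster draws at most $n/K$ samples in expectation. Simulate the other clusters, and stop if this one exceeds $4n/K$ samples. We obtain a single-loss algorithm that succeeds with probability at least $0.9-0.25>1/2$. It makes at most $4n/K+1$ queries, including its output. Hence $n=\Omega(KT(1+v^2/\epsilon^2))$.

With exact gradients, a probe of any batch size is one query. The same argument then gives communication cost $\Omega(KT)$.

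**The term $C\min\{K,Q\}$.** Let
$$M=\min\Big\{K,\ \Big\lfloor\frac{\sqrt{L\min\{\Delta,\nu\}}}{4\epsilon}\Big\rfloor\Big\}.$$
If $M<2$, the $C$ deliveries already give the communication bound. When $\nu=\infty$ and $T\ge64$, we have $M\ge2$.

The losses depend on one coordinate $x$. Put $a=8\epsilon M/L$, and for $k\in[M]$ let $E_k=((k-1)a,ka)+Ma\mathbb Z$. Let $F_k(0)=0$, and let $F_k'$ equal $-2\epsilon$ plus a symmetric triangular bump of height $4\epsilon M$ on each interval of $E_k$.

The bumps have slope $\pm L$ and area $2\epsilon Ma$. So $F_k$ is $L$-smooth and periodic, with oscillation at most
$$2\epsilon Ma=16\epsilon^2M^2/L\le\min\{\Delta,\nu\}.$$
Assumption 1 holds, and $0$ is always an admissible loss report. All $\epsilon$-stationary points of $F_k$ lie in $E_k$, and these sets are disjoint.

Give each client an independent uniform type in $[M]$. Fix a client $c$, the other types and the algorithm's randomness. Run the algorithm with every gradient of $c$ replaced by $-2\epsilon$. Consider the first $n$ probes of $c$, and its output if the run ends before another probe of $c$. These points meet at most $n+1$ of the sets $E_k$. For every other type, the real run either fails or probes $c$ more than $n$ times.

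Take $n+1=\lfloor M/2\rfloor$. Then $c$ is probed at least $\lfloor M/2\rfloor$ times with probability at least $0.4$. Summing over clients gives $\Omega(CM)$ probes, and at least as many samples.

**The term $Cv^2/\epsilon^2$.** Take $\theta^{(0)}=0$ and $F_\pm(\theta)=\frac L2(\theta_1\mp2\epsilon/L)^2$, with $\mathcal N(0,v^2)$ noise in the first coordinate. The two gradients differ by $4\epsilon$ everywhere, so the losses share no $\epsilon$-stationary point.

Compare the instance in which all clients have loss $F_+$ with the instance in which only $c$ has $F_-$. By the chain rule, the relative entropy between the transcripts is at most $8\epsilon^2/v^2$ times the expected number of samples of $c$ in the first instance. Correctness forces it to be at least $0.8\ln9>1$. Sum over $c$. ∎

### B.5. Proof of Theorem 3

We give two searches that use only POLL. Then $i_{\max}=0$, and Appendix B.3 bounds the communication by $O(C\log K)$ plus the cost of $2K$ searches.

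In each case, suppose for a contradiction that no poll ends the search. Then every poll yields a consensus and a step longer than $h$. Any two polls have an agreeing client in common.

#### B.5.1. Convex losses

Write $P_0(x)$ for the output of a poll at $x$. For a convex $L$-smooth loss, the map $x\mapsto x-\nabla F_c(x)/L$ is nonexpansive. Using a common agreeing client, any two evaluations satisfy
$$\|P_0(x)-P_0(x')\|\le\|x-x'\|+\eta,\qquad\eta=8r/L.$$

Let $n$ be the least integer with $2^n\ge64J^2T'$. Then $n\le2J$ and $8\eta2^n\ge R$. Put $\beta_j=2^{j-n-1}$, $N_j=3/\beta_j$ and $a_1=\theta^{(0)}$. For $j=1,\dots,n$, define
$$P_j(x)=(1-\beta_j)P_{j-1}(x)+\beta_ja_j.$$
Starting from $x_0^j=a_j$, compute $x^j_{t+1}=P_j(x_t^j)$ for $0\le t<2N_j$, and set $a_{j+1}=x^j_{N_j}$.

All these points lie in $\Theta$. Each evaluation uses one poll, so there are at most $12\cdot2^n=\tilde O(T')$ polls. By induction, any two evaluations of $P_j$ satisfy
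$$\|P_j(x)-P_j(x')\|\le(1-\beta_j)\|x-x'\|+\eta.\tag{13}$$

We claim that
$$\|x^j_t-a_j\|\le8\eta/\beta_j\qquad(0\le t\le2N_j).\tag{14}$$
For $j=1$, the right side is at least $R$. Suppose that (14) holds for $j$. Apply (13) $N_j$ times to the sequences starting at $x^j_t$ and $x_0^j$. This gives
$$\|x^j_{N_j+t}-a_{j+1}\|\le8e^{-3}\eta/\beta_j+\eta/\beta_j\le2\eta/\beta_j\qquad(0\le t\le N_j).\tag{15}$$
For $j<n$ and $t<2N_{j+1}=N_j$, we have
$$x^{j+1}_{t+1}-x^j_{N_j+t+1}=(1-\beta_{j+1})\big(P_j(x^{j+1}_t)-P_j(x^j_{N_j+t})\big)+\beta_{j+1}\big(a_{j+1}-x^j_{N_j+t+1}\big).$$
By (13), (15) and induction on $t$, it follows that $\|x_t^{j+1}-x^j_{N_j+t}\|\le2\eta/\beta_j$. Adding (15) proves (14) for $j+1$.

Now consider the evaluation made at $x=a_{n+1}=x^n_{N_n}$. By (15), $\|P_n(x)-x\|\le4\eta$. Summing (14) gives $\beta_j\|a_j-x\|\le16\eta$. The definition of $P_j$ then yields
$$(1-\beta_j)\|P_{j-1}(x)-x\|\le\|P_j(x)-x\|+16\eta.$$
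Since $\prod_j(1-\beta_j)\ge1/4$,
$$\|P_0(x)-x\|\le4(4+16n)\eta\le1280Jr/L\le h.$$
This poll would have ended the search, a contradiction. Part (a) follows.

#### B.5.2. Arbitrary losses

Poll every point of an $(r/L)$-net $Z\subseteq\Theta$ of size at most $(1+2LR/r)^d=(2T')^{O(d)}$. For the union bound, take $m$ of order $\log(C|Z|/\delta)$. Let $g_z$ be the consensus gradient at $z$.

Choose a continuous partition of unity $(\psi_z)_{z\in Z}$ on $\Theta$, with $\psi_z$ supported within $2r/L$ of $z$. Put $g(x)=\sum_z\psi_z(x)g_z$. By Brouwer's theorem, some $x\in\Theta$ satisfies $x=\Pi(x-g(x)/L)$.

Take $z\in Z$ within $r/L$ of $x$. If $\psi_{z'}(x)>0$, then $\|z-z'\|\le3r/L$, and a common agreeing client shows that $\|g_z-g_{z'}\|\le11r$. Hence $\|g_z-g(x)\|\le11r$, and
$$\|z-\Pi(z-g_z/L)\|\le2\|z-x\|+11r/L\le13r/L\le h.$$
This contradiction proves (b).

#### B.5.3. The lower bound

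Place $K$ disjoint open intervals of length $4\epsilon/L$ in $[0,R]$, with midpoints $x_k$. Let $F_k'(x)$ be $L(x-x_k)$ clipped to $[-2\epsilon,2\epsilon]$. These losses are convex and $L$-smooth, and their sets of $\epsilon$-stationary points are disjoint. A probe has at most three possible answers.

Give the clients independent uniform types. Fix the randomness and the types of all clients but $c$. The runs that probe $c$ at most $n$ times give it at most $3^n$ different outputs, each valid for at most one type. With $n=\lfloor\log_3(K/2)\rfloor$, client $c$ is therefore probed more than $n$ times with probability at least $0.4$. Sum over clients. ∎

### B.6. Proof of Theorem 4

We use the following result of Babichenko (2016).

> There are universal constants $\lambda_0,\epsilon_0>0$ with the following property. Suppose that a randomized algorithm, for every $f:[0,1]^d\to[0,1]^d$ that is $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$, finds $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$ with probability at least $1/2$. Then it makes $2^{\Omega(d)}$ queries to $f$ in the worst case.

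**Construction.** Given such an $f$, let $V(x)=x-f(x)$ and set
$$A=\frac{2\epsilon}{\epsilon_0},\qquad a=\frac{\epsilon_0}{50(1+\lambda_0)d\sqrt B},\qquad\tau=\frac{\epsilon}{50\sqrt{dB}}.$$
For an integer $M\ge2$, choose a $C^2$ function $\phi:\mathbb R\to[0,1]$ that equals 1 for $|s|\le\frac12-\frac1{2M}$ and 0 for $|s|\ge\frac12-\frac1{4M}$, with $|\phi'|=O(M)$ and $|\phi''|=O(M^2)$. For $k\in[M]$, define
$$F_k(\theta)=A\sum_{z\in a(\mathbb Z^d+\frac kM\mathbf 1)}\langle V(\Pi z),\theta-z\rangle\prod_{j=1}^d\phi\Big(\frac{\theta_j-z_j}a\Big).$$

The summands have disjoint supports. On each support, $\|V(\Pi z)\|\le\sqrt d$ and $|\langle V(\Pi z),\theta-z\rangle|\le da/2$. The product has gradient norm $O(\sqrt dM/a)$ and Hessian norm $O(dM^2/a^2)$. So $F_k$ has oscillation at most $Ada\le\epsilon\le\Delta$, and
$$\|\nabla^2F_k\|=O(Ad^2M^2/a)=O(\epsilon d^3M^2\sqrt B).$$
Assumption 1 therefore holds for
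$$M=\min\big\{K,\ \lfloor\gamma\, d^{-3/2}B^{-1/4}\sqrt{L/\epsilon}\rfloor\big\},$$
where $\gamma$ is a small universal constant. If $M<2$, the $C$ deliveries prove the theorem.

Let $E_k$ be the set of $\theta$ such that, for some $j$, the number $\theta_j/a-k/M$ is at distance less than $1/(2M)$ from $\mathbb Z+\frac12$. Each coordinate has this property for at most one $k$, so each point lies in at most $d$ of the sets $E_k$.

For $\theta\in\Theta\setminus E_k$, we have $\nabla F_k(\theta)=AV(\Pi z)$, where $z$ is the nearest lattice point. Hence
$$\|\nabla F_k(\theta)-AV(\theta)\|\le A\sqrt d(1+\lambda_0)a/2=\tau.\tag{16}$$

**Reduction.** Give the clients independent uniform types in $[M]$ and gradient noise $\mathcal N(0,(v^2/d)I_d)$. Let $n\ge C$ be the algorithm's worst-case expected communication cost on these instances, over all $f$. If $n>CM/(210d)$, we are done. Suppose otherwise.

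Choose a client $c$ uniformly, and let $k$ be its type. Abort the algorithm before it exceeds any of the following limits:

- $20n$ probes in total;
- $20n/C$ probes of $c$;
- $20Bv^2/\epsilon^2$ samples of $c$.

By Markov's inequality, it still outputs an $\epsilon$-stationary point of $F_k$ for $c$ with probability at least $0.75$.

First, replace the mean gradient of $c$ by $AV(\theta)$ at all $\theta\notin E_k$. By (16), the relative entropy between the two experiments is at most
$$\frac{20Bv^2}{\epsilon^2}\cdot\frac{d\tau^2}{2v^2}=\frac1{250}.$$
By Pinsker's inequality, the success probability remains at least $0.7$.

Second, replace the mean gradient of $c$ by $AV(\theta)$ everywhere. The transcript is now independent of $k$. The probability that a probe of $c$ or its output lies in $E_k$ is at most $(20n/C+1)d/M\le0.1$. Outside this event, the last two experiments can be coupled to coincide. So with probability at least $0.6$, the last experiment outputs a point $\theta\notin E_k$ that is $\epsilon$-stationary for $F_k$.

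For this point, (16) gives some $u\in N_\Theta(\theta)$ with $\|AV(\theta)+u\|\le\epsilon+\tau\le2\epsilon$. Since $f(\theta)\in\Theta$, we have $\langle u,V(\theta)\rangle\ge0$. Thus $A\|V(\theta)\|\le2\epsilon$, and so $\|f(\theta)-\theta\|_\infty\le\epsilon_0$.

The last experiment can be simulated with one query to $f$ per probe, and it succeeds with probability at least $0.6$ for every $f$. Hence $20n\ge2^{\Omega(d)}$. ∎
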